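# Normalized power priors can pool completely if and only if root-n estimation is impossible

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normalized power prior raises the likelihood of historical data to a random power $\alpha$. In regular parametric models the posterior of $\alpha$ stays diffuse even when the historical and current data agree, and this has been conjectured to extend to other models. Here we determine exactly when it happens, for every proper initial prior and under a mild boundedness condition on the model. Suppose both data sets are generated by one parameter drawn from the initial prior. Then complete pooling is possible if and only if no estimator reaches the root-$n$ rate with non-vanishing probability. More precisely, let $\varepsilon_n$ be the best rate of estimation, slower than root-$n$. The best-case log Bayes factor for $\alpha=1$ against any fixed $\alpha<1$ then has exact order $n_0\varepsilon_{n_0}^2$, where $n_0$ is the historical sample size. In particular, every infinite-dimensional Gaussian process prior in normal, binomial or Poisson regression permits complete pooling.

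## 1 Introduction

Power priors carry historical data $D_0$ into the analysis of current data $D$ (Ibrahim and Chen, 2000). Given an initial prior $\pi$ and the historical likelihood $L_0$, the power prior is
$$\pi_\alpha(d\vartheta)=\frac{L_0(\vartheta)^\alpha\,\pi(d\vartheta)}{\int L_0^\alpha\,d\pi},\qquad 0<\alpha\le1 .$$
The normalized power prior gives $\alpha$ a prior $\varrho$, here a beta distribution (Duan et al., 2006; Neuenschwander et al., 2009). With $L$ the current likelihood, the marginal posterior of $\alpha$ is
$$\Pi(d\alpha)\propto m_\alpha\,\varrho(d\alpha),\qquad m_\alpha=\int L\,d\pi_\alpha .$$
Ideally, $\Pi$ would concentrate at zero when the data sets conflict and at one when they agree.

The first property holds in regular parametric models (Shen et al., 2023; Oliveira et al., 2026). Pawel et al. (2023) discovered that the second fails in the normal and binomial models, and conjectured that the failure is more general. Shen et al. (2023) confirmed it for generalized linear models. They also noticed that their limiting posterior moves towards one as the number of coefficients grows. Lee et al. (2025) obtained a diffuse limit for the learning rate of a regular generalized posterior. These arguments use conjugacy or a Laplace approximation, so they do not show which feature of a problem decides whether pooling can occur.

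Here we show that the deciding feature is the rate of estimation. The evidence for pooling has the same stochastic order as the sample size times the smallest achievable squared estimation error. Complete pooling is therefore impossible whenever the root-$n$ rate can be attained, and possible whenever it is out of reach. The second implication is the harder one. It requires a lower bound on the discrepancy between tempered and ordinary posteriors, for a prior about which nothing is assumed. We obtain it by showing that weak evidence for pooling can always be converted into an accurate estimator.

Section 2 treats the evidence from an arbitrarily large current study, and Section 3 the posterior of $\alpha$ at finite sample sizes. Section 4 applies the results to nonparametric regression. Section 5 adds bounds for the normal model at a fixed ratio of sample sizes, and Section 6 concludes. The two main inequalities are proved in the appendices.

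## 2 Arbitrarily large current studies

### 2.1 Setting

Let $\{P_\vartheta:\vartheta\in\Theta\}$ be an identifiable model with jointly measurable densities $p_\vartheta$, on standard Borel parameter and sample spaces. Let $\pi$ be any proper prior. We study compatible data: $\theta$ is drawn from $\pi$, and $D_0$ and $D$ consist of $n_0$ and $n$ independent observations from $P_\theta$. The symbols $\mathbb P$, $\mathbb E$ and $O_P$ refer to this joint law. We write $h^2(\vartheta,\vartheta')=\int(\sqrt{p_\vartheta}-\sqrt{p_{\vartheta'}})^2$ for the squared Hellinger distance and $\mathrm{KL}$ for the Kullback–Leibler divergence. The constant $C$ may change between occurrences.

**Condition B.** There are measurable sets $\Theta_1\subset\Theta_2\subset\cdots$ with $\pi(\Theta_j)\to1$ and the following property. For each $j$ there are a constant $K\ge2$ and a probability density $g$ such that, with $E=\{g>0\}$, all $\vartheta,\vartheta'\in\Theta_j$ satisfy
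$$K^{-1}g\le p_\vartheta\le Kg\ \text{ on }E,\qquad \mathrm{KL}(\vartheta,\vartheta')\le K d^2(\vartheta,\vartheta'),$$
where $d^2(\vartheta,\vartheta')=\operatorname{Var}_g\log(p_\vartheta/p_{\vartheta'})$.

The condition involves no smoothness, entropy or prior mass requirement. It holds whenever each $\log p_\vartheta$ is bounded, with respect to a dominating probability measure. It also holds for the regression models of Section 4. Since $|\log x-\log y|\le2\sqrt K|\sqrt x-\sqrt y|$ for $x,y\ge1/K$, it implies
$$h^2\le \mathrm{KL}\le Kd^2\le4K^2h^2\quad\text{on }\Theta_j.\tag{1}$$

Define
$$B_\alpha=\frac{d\pi_1}{d\pi_\alpha}(\theta)=\int\Big\{\frac{L_0(\theta)}{L_0(\vartheta)}\Big\}^{1-\alpha}\pi_1(d\vartheta),\qquad \Lambda_\alpha=\log B_\alpha .$$
Then $\mathbb E(1/B_\alpha)=1$, and $\Lambda_\alpha$ is convex in $\alpha$ with $\Lambda_1=0$. By Bayes' theorem,
$$m_\alpha/m_1=\mathbb E(1/B_\alpha\mid D_0,D).\tag{2}$$
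An infinite sample determines $\theta$ almost surely. By martingale convergence, $B_\alpha$ is therefore the limit of the Bayes factor $m_1/m_\alpha$ as $n\to\infty$.

For orientation, take a $k$-variate normal mean and, formally, a flat prior. Then $\Lambda_\alpha=-\frac k2\log\alpha-\frac12(1-\alpha)\chi^2_k$. Its mean is close to $k(1-\alpha)^2/4$ for $\alpha$ near one.

### 2.2 Evidence and estimation error

Let $S_n(r)$ be the supremum of $\mathbb P\{h(\hat\theta,\theta)\le r\}$ over all possibly randomized estimators based on $n$ observations. Let $H_n$ be the Hellinger distance between $\theta$ and a draw from the ordinary posterior given $n$ observations. Given the data, these two parameters are independent and identically distributed. Jensen's inequality thus gives
$$\mathbb P(H_n\le r)\le S_n(r)\le \mathbb P(H_n\le2r)^{1/2}.\tag{3}$$

A *rate* is a positive nonincreasing sequence $\varepsilon_n$ with $n\varepsilon_n^2$ nondecreasing. We call it

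- *attainable* if $H_n=O_P(\varepsilon_n)$;
- *out of reach* if $H_n/\varepsilon_n\to\infty$ in probability;
- *exact* if $H_n\asymp_P\varepsilon_n$.

Here $\asymp_P$ means that the ratio is positive with probability tending to one, and that it and its reciprocal are $O_P(1)$. By (3), a rate is attainable if and only if some estimator attains it. It is out of reach if and only if $S_n(M\varepsilon_n)\to0$ for every $M$.

**Theorem 1.** *Assume Condition B. Let $\alpha\in(0,1)$, let $\varepsilon_n$ be a rate, and let $n_0\to\infty$.*

*(a) $\Lambda_\alpha=O_P(n_0\varepsilon_{n_0}^2)$ if and only if $\varepsilon_n$ is attainable.*

*(b) $\Lambda_\alpha/(n_0\varepsilon_{n_0}^2)\to\infty$ in probability if and only if $\varepsilon_n$ is out of reach.*

*(c) If $\varepsilon_n$ is exact and $n\varepsilon_n^2\to\infty$, then $\Lambda_\alpha\asymp_Pn_0\varepsilon_{n_0}^2$.*

The theorem rests on two finite-sample inequalities. The first says that an accurate estimator limits the evidence. It does not need Condition B.

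**Proposition 1.** *Let $k$ be an integer with $1/\alpha\le k\le n_0$, and let $\hat q$ be a density estimator based on $\lfloor n_0/k\rfloor$ observations. For all $u\ge1$ and $\eta\in(0,1)$,*
$$\mathbb P(\Lambda_\alpha\le12ku/\eta)\ \ge\ \mathbb P\{n_0\mathrm{KL}(P_\theta,\hat q)\le u\}^k-\eta .$$

The second is its converse.

**Proposition 2.** *Assume Condition B. For every $\eta>0$ there is a constant $C$ such that, for all $n_0\ge1$, $\alpha\in(0,1)$ and $u\ge1$,*
$$\mathbb P(\Lambda_\alpha\le u)\ \le\ S_{3n_0}\Big(\frac{C}{1-\alpha}\sqrt{\frac u{n_0}}\Big)+\eta .$$

*Proof of Theorem 1.* Given an estimator $\hat\theta$, choose $\tilde\theta$ from a countable dense subset of $\Theta_j$ so that its distance from $\hat\theta$ is minimal up to $n_0^{-1/2}$. On $\{\theta\in\Theta_j\}$, the triangle inequality and (1) give
$$n_0\mathrm{KL}(\theta,\tilde\theta)\le C\{1+n_0h^2(\hat\theta,\theta)\}.\tag{4}$$
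Take $j$ large and apply Proposition 1. For every $\eta>0$ we obtain a constant $C$ with
$$\mathbb P(\Lambda_\alpha\le Cu)\ge\big\{S_{\lfloor n_0/k\rfloor}(\sqrt{u/n_0})-\eta\big\}_+^k-\eta,\qquad u\ge1.\tag{5}$$

Now put $u=Mn_0\varepsilon_{n_0}^2$. Note that $S_n$ is nondecreasing in $n$, and that changing $n$ by a bounded factor changes $\varepsilon_n$ by a bounded factor. Also $\Lambda_\alpha\ge-O_P(1)$, because $\mathbb Ee^{-\Lambda_\alpha}=1$.

For (a), take $M$ large. Then (5) gives sufficiency, and Proposition 2 with (3) gives necessity.

For (b), sufficiency is Proposition 2. If the rate is not out of reach, then $S_m(M\varepsilon_m)$ stays away from zero along a subsequence, for some $M$. Applying (5) with $n_0=km$ shows that $\Lambda_\alpha/(n_0\varepsilon_{n_0}^2)$ does not tend to infinity.

For (c), the upper bound is (a). The lower bound follows from Proposition 2 and (3) with $M$ small, since $u\ge1$ eventually. ∎

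## 3 The posterior of the power parameter

We say that *complete pooling is possible* if there are current sample sizes $n=n(n_0)$ such that $\Pi(\alpha\le a)\to0$ in probability for every $a<1$, as $n_0\to\infty$.

**Theorem 2.** *Assume Condition B.*

*(a) If $n^{-1/2}$ is attainable, then $1/\Pi(A)=O_P(1)$ for every open interval $A\subset(0,1)$, uniformly in both sample sizes.*

*(b) Complete pooling is possible if and only if $n^{-1/2}$ is out of reach.*

*(c) Let $\varepsilon_n$ be an exact rate with $n\varepsilon_n^2\to\infty$, and let $a\in(0,1)$. If $n_0\to\infty$ and $\varepsilon_n/\varepsilon_{n_0}\to0$, then*
$$-\log\Pi(\alpha\le a)\asymp_Pn_0\varepsilon_{n_0}^2 .$$
*Moreover, for every $\eta>0$ there is $\kappa>0$ such that $\Pi(\alpha\le a)\le\exp(-\kappa n_0\varepsilon_{n_0}^2)$ with probability at least $1-\eta$, whenever $n_0$ is large and $\varepsilon_n\le\kappa\varepsilon_{n_0}$.*

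For a polynomial rate, complete pooling thus occurs as soon as $n/n_0\to\infty$, however slowly. A fixed, sufficiently large ratio already pushes $\alpha$ above any prescribed $a<1$ with high probability.

*Proof.* Put $W_A=\int_AB_\alpha^{-1}\varrho(d\alpha)$ and $W=W_{(0,1)}$. By (2),
$$\Pi(A)=\frac{\mathbb E(W_A\mid D_0,D)}{\mathbb E(W\mid D_0,D)},\qquad \mathbb EW=1.$$

*Lower bounds on $\Pi$.* If $A\subset[a,1)$, convexity gives $\Lambda_\alpha\le\max(\Lambda_a,0)$ on $A$. Hence, for $u\ge0$,
$$\Pi(A)\ge\frac{\varrho(A)\,e^{-u}\,\mathbb P(\Lambda_a\le u\mid D_0,D)}{\mathbb E(W\mid D_0,D)} .$$
The denominator exceeds $1/\eta$ with probability at most $\eta$. Suppose $\mathbb P(\Lambda_a\le u)\ge\gamma$. Then the conditional probability in the numerator is at least $1/2$ with probability at least $2\gamma-1$. It is also at least $\gamma/2$ with probability at least $\gamma/2$.

None of these bounds depends on $n$. Together with Theorem 1, they prove (a), the necessity in (b), and the bound $-\log\Pi(\alpha\le a)=O_P(n_0\varepsilon_{n_0}^2)$ in (c).

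*Upper bounds on $\Pi$.* Fix $a<a'<b<1$ and put $A=[a',b]$. If $\Lambda_b\ge0$, convexity and $\Lambda_1=0$ show that the slope of $\Lambda$ on $(0,b]$ is at most $-\Lambda_b$. Thus
$$\Lambda_\alpha-\Lambda_{\alpha'}\ge(a'-a)\Lambda_b\qquad(\alpha\le a,\ \alpha'\in A).\tag{6}$$
If $n^{-1/2}$ is out of reach, then $\Lambda_b\to\infty$ in probability, and (6) gives $W_{(0,a]}/W\to0$. For fixed $n_0$, this ratio is the almost sure limit of $\Pi(\alpha\le a)$ as $n\to\infty$. A diagonal choice of $n(n_0)$ completes the proof of (b).

For (c), let $\tilde B_\alpha$ be the quantity $B_\alpha$ computed with initial prior $\pi(\cdot\mid D)$. Then (2) reads $m_\alpha/m_1=\tilde B_\alpha/B_\alpha$. Furthermore,
$$\tilde B_\alpha=V_\alpha/V_1,\qquad V_\alpha=\int\{L_0(\vartheta)/L_0(\theta)\}^\alpha\,\pi(d\vartheta\mid D)\le V_1^\alpha ,$$
so that $\sup_\alpha\tilde B_\alpha\le\max(1,1/V_1)$.

Now $1/V_1$ is $L_0(\theta)$ divided by the predictive density of $D_0$ given $D$. Apply inequality (7) of Appendix A to an estimator based on $D$, modified as in (4). This gives $\log(1/V_1)\le O_P(1+n_0\varepsilon_n^2)$.

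Since $\mathbb E(1/\tilde B_\alpha)=1$, the Cauchy–Schwarz inequality also gives
$$\int_A\tilde B_\alpha\,d\varrho\ge\frac{\varrho(A)^2}{\int_A\tilde B_\alpha^{-1}d\varrho}=\frac1{O_P(1)} .$$
Comparing the posterior masses of $(0,a]$ and $A$ by (6), we find on $\{\Lambda_b\ge0\}$ that
$$\log\Pi(\alpha\le a)\le-(a'-a)\Lambda_b+O_P(1+n_0\varepsilon_n^2).$$
Theorem 1(c) now gives both remaining claims. ∎

## 4 Nonparametric regression

Let an observation be a pair $(x,y)$. The covariate $x$ has a known distribution $G$ with full support on a compact metric space. Given $x$, the response has density $\exp\{y\theta(x)-\psi(\theta(x))\}$ with respect to a nondegenerate measure, where $\psi$ is finite on $\mathbb R$. This covers normal, binomial and Poisson regression. The parameter $\theta$ is a continuous function, and $\|\cdot\|$ denotes the norm of $L^2(G)$.

To check Condition B, take $\Theta_j=\{\sup|\vartheta|\le j\}$. Let $g$ be constant on $E=\{|y|\le T\}$, with $T$ so large that $y$ is nondegenerate under $g$. The bounds on $p_\vartheta$ are immediate. Conditioning on $x$ gives $d^2\ge\operatorname{Var}_g(y)\|\vartheta-\vartheta'\|^2$, and Taylor's theorem gives $\mathrm{KL}\le C\|\vartheta-\vartheta'\|^2$.

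So Condition B holds for every prior, and $h$ is equivalent to the $L^2(G)$ distance on each $\Theta_j$. A posterior draw has marginal law $\pi$, so rates may be computed in either distance.

**Corollary 1.** *Let $\pi$ be a centered Gaussian process prior. Complete pooling is possible if and only if $\pi$ is not supported on a finite-dimensional space.*

*Proof.* On a finite-dimensional space the maximum likelihood estimator is root-$n$ consistent at every $\theta$. By dominated convergence, $n^{-1/2}$ is attainable.

Otherwise the Cameron–Martin space is infinite-dimensional. For any $r$ and $k$, it contains $v_1,\dots,v_k$ that are orthogonal in $L^2(G)$ and have norm $r$. The law of $\theta+v_l/\sqrt n$ tends to $\pi$ in total variation. Up to $o(1)$, we may therefore replace $\theta$ by $\theta+v_l/\sqrt n$ with $l$ uniformly random.

Given $\theta\in\Theta_j$, these $k$ functions are more than $r/\sqrt n$ apart. For large $n$, their $n$-sample divergences from $\theta$ are at most $C_jr^2$. Fano's inequality gives, for all estimators,
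$$\limsup_n\mathbb P(\sqrt n\|\hat\theta-\theta\|\le r/2)\le\pi(\Theta_j^c)+\frac{C_jr^2+\log2}{\log k}.$$
Letting $k\to\infty$ and then $j\to\infty$ shows that $n^{-1/2}$ is out of reach. Theorem 2(b) applies. ∎

**Corollary 2.** *Let $\theta=\sum_{l\ge1}l^{-\beta-1/2}\xi_le_l$ with $\beta>0$. Assume that the $e_l$ are orthonormal in $L^2(G)$, that the $\xi_l$ are independent copies of a variable with bounded density and finite variance, and that $\theta$ is almost surely continuous. If $n_0\to\infty$ and $n/n_0\to\infty$, then for every $a\in(0,1)$*
$$-\log\Pi(\alpha\le a)\asymp_Pn_0^{1/(2\beta+1)} .$$

*Proof.* By Theorem 2(c), it suffices to show that $n^{-\beta/(2\beta+1)}$ is exact. Put $k=\lceil n^{1/(2\beta+1)}\rceil$. For large $j$ and $M$, the set
$$\Big\{\theta\in\Theta_j:\ \sum_{l\le k}\xi_l^2\le Mk,\ \ \sum_{l>k}l^{-2\beta-1}\xi_l^2\le Mk^{-2\beta}\Big\}$$
has probability at least $1-\eta$. By a volume comparison, it can be partitioned into at most $3^k\prod_{l\le k}(k/l)^{\beta+1/2}\le e^{Ck}$ cells of diameter at most $Ck^{-\beta}$. With probability at least $1-2\eta$, the parameter $\theta$ lies in a cell of prior mass at least $\eta e^{-Ck}$.

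Lemma 2 of Appendix B now shows that the rate is attainable. It also shows that the likelihood at $\theta$ is at most $e^{Ck}$ times the marginal likelihood, outside an event of probability $3\eta$.

Next, any $L^2(G)$ ball of radius $\kappa k^{-\beta}$ confines $(\xi_1,\dots,\xi_k)$ to a Euclidean ball of radius $\kappa\sqrt k$. Its prior mass is therefore at most $(C'\kappa)^k$. Changing measure to the product of the marginal laws of $\theta$ and the data gives
$$\mathbb P(\|\hat\theta-\theta\|\le\kappa k^{-\beta})\le3\eta+e^{Ck}(C'\kappa)^k .$$
For small $\kappa$ the last term tends to zero. ∎

## 5 Normal model with a fixed ratio of sample sizes

In the normal model we can bound the expected evidence at any ratio of sample sizes. Let $\theta\in\ell^2$ have any prior with $\mathbb E\|\theta\|^2<\infty$. Let the two studies report $\theta$ plus independent normal errors, with variances $1/n_0$ and $1/n$ in each coordinate. The effective sample sizes $n_0$ and $n$ may be any positive reals. Write $R(s)$ for the Bayes risk under squared error at sample size $s$.

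**Proposition 3.** *Put $e(s)=(\alpha n_0+s)^2/(\alpha^2n_0+s)$. Then*
$$\frac12\int_0^n\{R(e(s))-R(n_0+s)\}\,ds\ \le\ \mathbb E\log\frac{m_1}{m_\alpha}\ \le\ \frac12\int_{\alpha n_0}^{n_0}R(s)\,ds .$$
*Consequently, for fixed $\alpha\in(0,1)$ and fixed $c=n/n_0>0$, the expected log Bayes factor is bounded in $n_0\ge1$ if and only if $R(s)=O(1/s)$. If $R(s)\sim Cs^{-\gamma}$ with $0<\gamma<1$, it has exact order $n_0^{1-\gamma}$.*

*Proof.* Represent each study by a process $dY_s=\theta\,ds+dW_s$, with $W$ a standard Brownian motion in each coordinate. Let $\hat\theta_{\alpha,s}$ be the posterior mean under the prior $\pi_\alpha$, given the current process up to time $s$. Girsanov's theorem gives the mismatched estimation identity (see Verdú, 2010)
$$\mathbb E\log\frac{m_1}{m_\alpha}=\frac12\int_0^n\{\mathbb E\|\hat\theta_{\alpha,s}-\theta\|^2-R(n_0+s)\}\,ds .$$
The estimator $\hat\theta_{\alpha,s}$ depends on the data only through a weighted sum with mean $(\alpha n_0+s)\theta$ and coordinate variance $\alpha^2n_0+s$. This sum is equivalent to a sample of size $e(s)$, the effective sample size of Kish (1965). The risk is thus at least $R(e(s))$, which proves the lower bound.

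For the upper bound, (2) and Jensen's inequality give $\mathbb E\log(m_1/m_\alpha)\le\mathbb E\Lambda_\alpha$. View the historical time interval as a circle. The tempered likelihood is the geometric mean of the likelihoods of all arcs of length $\alpha n_0$. Hölder's inequality then gives $\mathbb E\Lambda_\alpha\le I(n_0)-I(\alpha n_0)$. Here $I(s)=\frac12\int_0^sR$ is the mutual information between $\theta$ and a sample of size $s$ (Duncan, 1970).

Finally,
$$n_0+s-e(s)=\frac{(1-\alpha)^2n_0s}{\alpha^2n_0+s}>0 .$$
By continuity there are $\lambda_1<\lambda_2$ and $\kappa>0$, depending only on $\alpha$ and $c$, such that the lower bound is at least $\kappa n_0\{R(\lambda_1n_0)-R(\lambda_2n_0)\}$. If this is bounded, summing over a geometric sequence of sample sizes and using $R(\infty)=0$ gives $R(s)=O(1/s)$. The other claims follow directly from the two bounds. ∎

## 6 Discussion

The permanent discounting found by Pawel et al. (2023) is a consequence of root-$n$ estimability, and it disappears when that rate is out of reach. Those authors explained it by observing that two data sets give only two units of information about heterogeneity. Theorem 1 shows that the relevant count is $n_0\varepsilon_{n_0}^2$, the effective number of parameters. Two data sets can determine $\alpha$ when they can be compared in sufficiently many directions.

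Complete pooling has a cost. In Section 4, let the historical data come from $\theta+v/\sqrt{n_0}$ for a fixed continuous $v$. On each $\Theta_j$ this changes the joint law by a bounded Kullback–Leibler divergence. Events of vanishing probability keep that property, so $\Pi$ still concentrates at one. A bias of any fixed number of standard errors then goes unnoticed.

Some condition on the model is necessary. With noise-free binary responses, the likelihood is proportional to an indicator. Then $\pi_\alpha=\pi_1$ for all $\alpha$, however slow the rate of estimation.

Our results have two limitations. They concern parameters drawn from a proper initial prior, and make no claim at every fixed parameter value. Also, at a fixed ratio of sample sizes we have proved only the last part of Theorem 2(c) and Proposition 3, not convergence of $\Pi$ to a point mass.

## Appendix A: Proof of Proposition 1

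We first record a standard bound. Let $X$ be a batch of at most $n_0$ observations. Let $\hat q$ be a density estimator computed from a separate batch $X'$, and let $m(X\mid X')$ be the Bayesian predictive density. Write
$$\frac{\prod_ip_\theta(X_i)}{m(X\mid X')}=UV,\qquad U=\frac{\prod_i\hat q(X_i)}{m(X\mid X')},\qquad V=\prod_i\frac{p_\theta(X_i)}{\hat q(X_i)} .$$
Then
$$\mathbb EU\le1,\qquad\mathbb E(\log_+V\mid\theta,\hat q)\le n_0\mathrm{KL}(P_\theta,\hat q)+1 .\tag{7}$$
The second bound holds because the negative part of $\log V$ is at most $1/V$, whose conditional mean is at most one.

For weights $w\in[0,1]^{n_0}$ on the historical observations, put
$$Z(w)=\int\prod_i\{p_\vartheta(X_i)/p_\theta(X_i)\}^{w_i}\,\pi(d\vartheta),$$
with $0^0=1$. Then $B_\alpha=Z(\alpha\mathbf 1)/Z(\mathbf 1)$.

Choose disjoint blocks $I_1,\dots,I_k$ of size $\lfloor n_0/k\rfloor$. Let $w^l$ equal $1$ on $I_l$, equal $(k\alpha-1)/(k-1)$ on the other blocks, and equal $\alpha$ on any remaining indices. The average of the $w^l$ is $\alpha\mathbf 1$. Hölder's inequality gives
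$$B_\alpha^k\le\prod_{l=1}^k\frac{Z(w^l)}{Z(\mathbf 1_{I_l})}\cdot\frac{Z(\mathbf 1_{I_l})}{Z(\mathbf 1)} .$$
The first ratio has mean at most one, as is seen by integrating out the observations outside $I_l$ given $\theta$. The second is a product $U_lV_l$ as in (7), with $\hat q_l$ computed from block $l$.

Given $\theta$, the events $G_l=\{n_0\mathrm{KL}(P_\theta,\hat q_l)\le u\}$ are independent and equally likely. By Jensen's inequality, their intersection has probability at least $\mathbb P(G_1)^k$.

Now apply Markov's inequality $3k$ times. On $\bigcap_lG_l$, outside an event of probability $\eta$, all first ratios and all $U_l$ are at most $3k/\eta$, and all $\log V_l$ are at most $6ku/\eta$. Then $\Lambda_\alpha\le12ku/\eta$. ∎

## Appendix B: Proof of Proposition 2

We choose the historical sample at random from a sample twice as large. The log-likelihood then becomes an affine function of random signs. A small value of $\Lambda_\alpha$ will force the posterior to put substantial mass on functions close to the true one.

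### B.1 Two lemmas

We use Talagrand's (1993) Sudakov minoration for random signs, as stated in Bednorz and Latała (2014, Theorem 2.7). If $a_1,\dots,a_M\in\mathbb R^N$ have pairwise Euclidean distances at least $r$ and $\|a_l\|_\infty\le A$, then
$$\mathbb E\max_l\sigma\cdot a_l\ge c_0\min\{r\sqrt{\log M},\,r^2/A\}.\tag{8}$$
Here $\sigma$ is uniform on $\{\pm1\}^N$, and $c_0>0$ is universal.

For related lower bounds on Gaussian log-partition functions, see Chu and Raginsky (2025). The clustering step in the next proof combines the second-moment argument of list decoding with Littlewood–Offord anti-concentration.

**Lemma 1.** *Let $\mu$ be a probability measure on a family of functions $f_\vartheta(\sigma)=b_\vartheta+\sigma\cdot a_\vartheta$ on $\{\pm1\}^N$, with $\|a_\vartheta\|_\infty\le A$. For $t\in(0,1]$, suppose that*
$$F(\vartheta,\sigma)=\log\int e^{t\{f_{\vartheta'}(\sigma)-f_\vartheta(\sigma)\}}\mu(d\vartheta')$$
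*is finite. Call $\vartheta$ $s$-isolated if $\mu\{\vartheta':\|a_{\vartheta'}-a_\vartheta\|_2^2\le s\}\le e^{-s}$.*

*For each $\eta\in(0,1)$ there is $C_0=C_0(\eta,A)$ with the following property. If $u\ge1$ and $s\ge C_0u/t^2$, then for independent $\vartheta\sim\mu$ and uniform $\sigma$,*
$$\Pr\{F(\vartheta,\sigma)\le u\text{ and }\vartheta\text{ is }s\text{-isolated}\}\le\eta .$$

*Proof.* Constants in this proof depend only on $\eta$ and $A$. By enlarging $C_0$, we may assume that $u\ge\log(2/\eta)$. Suppose the probability exceeds $\eta$.

Since $\int e^{-F(\vartheta,\sigma)}\mu(d\vartheta)=1$ for each $\sigma$, we have $\Pr(F<-u)\le\eta/2$. Let $T_\vartheta=\{\sigma:|F(\vartheta,\sigma)|\le u\}$ if $\vartheta$ is $s$-isolated, and let $T_\vartheta$ be empty otherwise. Then $\int\Pr(T_\vartheta)\,d\mu\ge\eta/2$.

*A cluster of positive mass.* Put $\delta=\eta^2/8$. By the Cauchy–Schwarz inequality,
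$$\iint\Pr(T_\vartheta\cap T_{\vartheta'})\,d\mu\,d\mu=\mathbb E_\sigma\big[\mu\{\vartheta:\sigma\in T_\vartheta\}^2\big]\ge2\delta .$$
So there is $\vartheta_0$ for which $\mathcal U=\{\vartheta:\Pr(T_\vartheta\cap T_{\vartheta_0})\ge\delta\}$ has $\mu(\mathcal U)\ge\delta$. In particular, $\Pr(T_{\vartheta_0})\ge\delta$, and all points of $\mathcal U$ are $s$-isolated.

Subtract $f_{\vartheta_0}$ from every function. This leaves $F$ and all distances unchanged. We now have $\|a_\vartheta\|_\infty\le2A$ and $tf_\vartheta=F(\vartheta_0,\cdot)-F(\vartheta,\cdot)$.

For $\vartheta\in\mathcal U$, it follows that $\Pr(|f_\vartheta|\le2u/t)\ge\delta$. The Berry–Esseen theorem bounds this probability by $C(u/t+A)/\|a_\vartheta\|_2$. This bounds $\|a_\vartheta\|_2$, and Chebyshev's inequality then bounds $b_\vartheta$:
$$t\|a_\vartheta\|_2\le Cu,\qquad t|b_\vartheta|\le Cu\qquad(\vartheta\in\mathcal U).\tag{9}$$

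*An upper bound.* Let $\mu_{\mathcal U}$ be $\mu$ conditioned on $\mathcal U$, and put
$$\Psi(\sigma)=\log\int e^{t\sigma\cdot a_\vartheta}\mu_{\mathcal U}(d\vartheta).$$
By (9), $F(\vartheta_0,\sigma)\ge\log\delta-Cu+\Psi(\sigma)$. Hence $\Psi\le Cu$ on $T_{\vartheta_0}$, an event of probability at least $\delta$.

The function $\Psi$ is convex on $\mathbb R^N$, and $\|\nabla\Psi\|_2\le Cu$ by (9). Changing $\sigma_i$ lowers it by at most $2|\partial_i\Psi(\sigma)|$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Psi\le4\mathbb E\|\nabla\Psi\|_2^2\le Cu^2$. By Chebyshev's inequality,
$$\mathbb E\Psi\le C_1u,\tag{10}$$
where $C_1$ does not depend on $C_0$.

*A lower bound.* Draw $M=\lceil e^u\rceil$ independent points from $\mu_{\mathcal U}$, with coefficient vectors $a_1,\dots,a_M$. Note that $u\le\log M\le2u$. By isolation, the probability that two of the vectors are within distance $\sqrt s$ is at most $M^2e^{-s}/\delta$. This is at most $1/2$ for large $C_0$.

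Jensen's inequality over the sampled points gives
$$\mathbb E\Psi\ge\mathbb E\log\frac1M\sum_le^{t\sigma\cdot a_l}\ge t\,\mathbb E\max_l\sigma\cdot a_l-2u .$$
For every sample, the mean of the maximum over $\sigma$ is nonnegative. For separated samples, (8) applies. Consequently,
$$\mathbb E\Psi\ge\frac{c_0}2\min\Big\{\sqrt{C_0},\frac{C_0}{2A}\Big\}u-2u .$$
For large $C_0$ this contradicts (10). ∎

The second lemma is the usual prior mass bound for fractional posteriors (Bhattacharya et al., 2019).

**Lemma 2.** *Fix $\theta$, and let $L$ be the likelihood of $n$ observations from $P_\theta$. Suppose that $s\ge1$ and that a probability measure $\mu$ satisfies $\mu\{\vartheta:n\mathrm{KL}(\theta,\vartheta)\le s\}\ge e^{-s}$. Then each of the following holds with probability at least $1-\eta$, with $C$ depending only on $\eta$:*

*(i) $\int\{L/L(\theta)\}^w\,d\mu\ge e^{-Cs}$ for $w\in\{1/2,1\}$;*

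*(ii) a draw $\hat\theta$ from the measure proportional to $L^{1/2}\mu$ satisfies $nh^2(\hat\theta,\theta)\le Cs$.*

*Proof.* Let $\mu'$ be $\mu$ conditioned on the given set. By Jensen's inequality, the logarithm of the integral in (i) is at least $-s-\int\log_+\{L(\theta)/L\}\,d\mu'$. As in (7), the last integral has mean at most $s+1$. Markov's inequality proves (i).

For (ii), the integral of $\{L/L(\theta)\}^{1/2}$ over $\{nh^2>r\}$ with respect to $\mu$ has mean at most $e^{-r/2}$. Take $r$ to be a large multiple of $s$ and use (i). ∎

### B.2 Construction of the estimator

Write $n=n_0$ and $t=1-\alpha$. We may assume $\eta<1/2$. It suffices to prove Proposition 2 with $\eta$ replaced by a fixed multiple of $\eta$.

Choose $j$ with $\pi(\Theta_j)\ge1-\eta$, and let $\mathbb P'$ be the law conditioned on $\theta\in\Theta_j$. Change the dominating measure so that $g=1$ on $E$, and call its restriction to $E$ the probability measure $\nu$. Constants may depend on $\eta$ and $K$. Since $h^2\le2$, we may assume $n\ge4K^2/\eta$.

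*Step 1: random splitting.* Take $n$ pairs of observations $Z=(Z_i^+,Z_i^-)_{i\le n}$ from $P_\theta$, and independent uniform signs $\sigma_i$. The sample $D_0=(Z_i^{\sigma_i})_{i\le n}$ has the law of the historical data. Let $\mu$ be the posterior of $\theta$ given $Z$ under $\mathbb P'$, and put
$$F=\log\int\{L_0(\theta)/L_0(\vartheta)\}^t\,\mu(d\vartheta).$$
The factors $L_0(\theta)^t$ cancel in $e^F/B_\alpha$, which gives $e^F/B_\alpha=\mathbb E'(1/B_\alpha\mid Z,\sigma)$. This has mean at most $1/\pi(\Theta_j)\le2$. Hence $F$ is finite, and
$$\mathbb P'\{F>\Lambda_\alpha+\log(2/\eta)\}\le\eta.\tag{11}$$

*Step 2: mass near the truth in an empirical distance.* Let $J$ be the set of pairs with both members in $E$. Condition on $Z$ and on the signs outside $J$. Then $\theta\sim\mu$ is independent of the remaining signs. For $\mu$-almost every $\vartheta$,
$$-\log L_0(\vartheta)=b_\vartheta+\sum_{i\in J}\sigma_ia_{\vartheta,i},\qquad a_{\vartheta,i}=\frac12\log\frac{p_\vartheta(Z_i^-)}{p_\vartheta(Z_i^+)},$$
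where $b_\vartheta$ is finite and $|a_{\vartheta,i}|\le\log K$.

Put $s=Cu/t^2$ with $C$ large. Apply Lemma 1 with $u+\log(2/\eta)$ in place of $u$, and use (11). With $\mathbb P'$-probability at least $\mathbb P'(\Lambda_\alpha\le u)-2\eta$, we obtain
$$\mu\{\vartheta:\|a_\vartheta-a_\theta\|_2^2\le s\}>e^{-s}.\tag{12}$$

*Step 3: passing to the true distance.* Let $\theta'$ be a second draw from $\mu$, and put $\Delta=a_{\theta'}-a_\theta$. Fix $i\in J$, and condition on $\theta$, $\theta'$, $J$ and all other pairs. On $E^2$, the $i$th pair has a density with respect to $\nu\otimes\nu$ that is proportional to
$$\frac{p_\theta(z)p_\theta(z')\,p_{\theta'}(z)p_{\theta'}(z')}{q(z,z')} .$$
Here $q$ is the predictive density of this pair given the others, under $\mathbb P'$. It is a mixture of the products $p_\vartheta(z)p_\vartheta(z')$ over $\vartheta\in\Theta_j$, so it lies in $[K^{-2},K^2]$. The displayed ratio therefore lies in $[K^{-6},K^6]$, and the normalized density is at least $K^{-12}$.

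Under $\nu\otimes\nu$, the variable $\Delta_i^2$ is bounded by $4\log^2K$ and has mean $d^2(\theta,\theta')/2$. The conditional mean of $e^{-\Delta_i^2}$ is thus at most $1-\kappa d^2(\theta,\theta')$, for some $\kappa=\kappa(K)>0$. By the tower property, the same bound holds when we condition only on $\theta$, $\theta'$, $J$ and the earlier pairs. Iterating over $i\in J$ gives
$$\mathbb E'\big(e^{-\|\Delta\|_2^2}\mid\theta,\theta',J\big)\le e^{-\kappa|J|d^2(\theta,\theta')} .$$
It follows that
$$\mathbb P'\{\|\Delta\|_2^2\le s,\ \kappa|J|d^2(\theta,\theta')\ge3s\}\le e^{-2s}.$$

Now apply Markov's inequality to the conditional probability of this event given $(\theta,Z)$. Outside an event of probability $2e^{-s}\le\eta$, the points $\vartheta$ in (12) with $\kappa|J|d^2(\theta,\vartheta)\ge3s$ have total $\mu$-mass at most $e^{-s}/2$.

Given $\theta$, each pair belongs to $J$ independently with probability at least $K^{-2}$. By Chebyshev's inequality, $|J|\ge n/(2K^2)$ outside an event of probability $4K^2/n\le\eta$. Combining these facts with (12) and (1), we obtain
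$$\mu\{\vartheta:n\mathrm{KL}(\theta,\vartheta)\le Cs\}\ge e^{-s}/2$$
with $\mathbb P'$-probability at least $\mathbb P'(\Lambda_\alpha\le u)-4\eta$.

*Step 4: estimation.* The measure $\mu$ is computed from $2n$ observations. Take $n$ further observations and apply Lemma 2(ii), conditionally on $(\theta,Z)$. This yields an estimator from $3n$ observations with
$$\mathbb P'\{nh^2(\hat\theta,\theta)\le Cu/t^2\}\ge\mathbb P'(\Lambda_\alpha\le u)-5\eta .$$
The laws $\mathbb P$ and $\mathbb P'$ differ by at most $\eta$ in total variation, which completes the proof. ∎
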